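# THE GAIN FROM RESTRICTED CONVERGENCE REGIONS FOR TWO-STEP ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence criteria for the two-step Newton and Traub methods can be weakened by measuring the Lipschitz constant of the derivative on a restricted convex region. We determine, up to absolute constants, how much can be gained in this way when operators that supply the same values and derivatives to the method are identified. On bounded domains, and under a Kantorovich-type criterion, the largest gain has the order of a single constant of the underlying real Banach space. It is bounded in Hilbert spaces and in $C[0,1]$. It has order $N^{1/p-1/2}$ in $\ell_p^N$ for $1\le p\le2$, and $\sqrt N$ is the largest order possible in dimension $N$. In finite dimensions, a gain of the full order is still available beyond the ball used by Argyros and George. In $\ell_p$, $1\le p<2$, that gain can be infinite.

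**MSC.** 65J15, 65H10, 49M15, 46T20.

**Keywords.** Banach space, restricted convergence region, two-step Newton method, Traub method, Lipschitz constant, lower bound.

## 1. INTRODUCTION

Let $B_1,B_2$ be nonzero real Banach spaces, let $\Omega\subseteq B_1$ be open and convex, and let $F:\Omega\to B_2$ be continuously Fréchet differentiable. We write $S(x,r)$ for an open ball and $\operatorname{Lip}(T;W)$ for the Lipschitz constant of a map $T$ on a set $W$. A solution $x_*$ of
$$F(x)=0\tag{1}$$
can be approximated by the two-step Newton method
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(y_n)^{-1}F(y_n),\tag{2}$$
or by Traub's method [15]
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n).\tag{3}$$
We call the sequence $z_{2n}=x_n$, $z_{2n+1}=y_n$ the *run*. Replacing $F$ by $F'(x_0)^{-1}F$, we may assume that $B_1=B_2=X$ and $F'(x_0)=I$. Put $\eta=\|F(x_0)\|$.

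The classical analysis [9, 12, 13] rests on a Lipschitz constant for $F'$. It was refined in [3, 4, 11] by means of a center-Lipschitz constant $l_0$, for which $\|F'(x)-I\|\le l_0\|x-x_0\|$ on $\Omega$. Argyros and George [1] measure the Lipschitz constant $l$ only on the restricted region
$$S_0=\Omega\cap S(y_0,1/l_0-\eta);$$
see also [2]. How much does this gain, and how much more could a smaller region gain?

The quotient $\operatorname{Lip}(F';\Omega)/l$ does not answer these questions, since it can be inflated by changing $F$ where the method never looks. We therefore call a $C^1$ operator $G:\Omega\to X$ a *twin* of $F$ if $G(z_k)=F(z_k)$ for all $k$, and $G'(z_k)=F'(z_k)$ wherever the method evaluates the derivative. A twin has the same run, so a convergence theorem for $G$ proves that the run of $F$ converges. Define
$$\Lambda(W)=\inf\{\operatorname{Lip}(G';W):G\text{ is a twin of }F\}.\tag{4}$$
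The *gain* from shrinking $W$ to $D$ is $\Lambda(W)/\Lambda(D)$. No convex region containing the run does better than
$$K=\operatorname{conv}\{x_*,z_0,z_1,\dots\}.$$

The gain is governed by the following constant. Let $\beta_R$ be the infimum of the numbers $b$ for which some $C^1$ map $H:S(0,R)\to X$ satisfies
$$H(0)=0,\quad H'(0)=I,\quad \|H\|\le b,\quad\|H'\|\le b,\quad\operatorname{Lip}(H')\le b.\tag{5}$$
Set $\beta=\beta(X)=\sup_R\beta_R\in[1,\infty]$. For bounded $\Omega$ and convergent runs satisfying the criterion (a4) below, we prove three statements for both methods.

- The gain from $\Omega$ to $K$ is at most $C\beta$ (Theorem 4).
- The largest gain from $\Omega$ to $S_0$ is at least $c\beta$ (Theorem 7(i)).
- The largest further gain from $S_0$ to $K$ is at least $c\beta$, provided that the norm is Fréchet differentiable at some point (Theorem 7(ii)).

Here $c,C>0$ are absolute constants, and "largest" refers to the supremum over all such problems in $X$. We also estimate $\beta$ for the classical spaces.

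| Space | $\beta$ |
|---|---|
| $C[0,1]$, $\ell_\infty^N$ | $1$ |
| Hilbert space | at most $3$ |
| $L_p$, $2\le p<\infty$ | at most $3\sqrt{p-1}$ |
| $\ell_p^N$, $1\le p\le2$ | between $\frac12N^{1/p-1/2}$ and $3N^{1/p-1/2}$ |
| any space of dimension $N$ | at most $3\sqrt N$ |
| $\ell_p$, $L_p[0,1]$, $1\le p<2$ | $\infty$ |

We know of no earlier bound on this gain. Describing a method through the data that it sees is standard in complexity theory and in performance estimation; see [14] for univariate Newton-type methods. Finding a twin is an interpolation problem of Whitney type. The theorems of Wells [16] and Le Gruyer [10] treat scalar functions on Hilbert spaces. A general Whitney theorem requires smooth bump functions [5], which $C[0,1]$ lacks.

Definition (5) is a quantitative variant of the bounded local identity ("blid") maps that Belitskii and Rayskin [6] introduced to replace bump functions. They ask whether smooth blid maps exist on $\ell_p$ for non-even $p$. Our results exclude those with Lipschitz derivative when $p<2$. The classical obstruction to smooth bump functions on these spaces [7] does not suffice for this, as the case of $C[0,1]$ shows.

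Sections 2 and 3 treat the semilocal and the local setting. Section 4 contains the estimates of $\beta$ and the examples.

## 2. SEMILOCAL CONVERGENCE ANALYSIS

We begin with an auxiliary result on interpolation along a sequence.

**Lemma 1.** *Let $\Omega$ be bounded and let $x_*,z_0,z_1,\ldots\in\Omega$. Suppose that $r_k=\|z_k-x_*\|$ satisfies $r_{k+1}\le qr_k$ for some $q\in(0,1)$, and that*
$$\|F'(x)-F'(x_*)\|\le\mu\|x-x_*\|\quad\text{on each segment }[x_*,z_k].$$
*Put $M=4/(1-q)^2$. For every $b>\beta$ there is a $C^1$ map $G:\Omega\to X$, with the same value and derivative as $F$ at $x_*$ and at each $z_k$, such that*
$$\operatorname{Lip}(G';\Omega)\le\left(\tfrac12M^2+4Mb\right)\mu.\tag{6}$$

*Proof.* Take $x_*=0$, and consider only indices with $r_k>0$. Put
$$T(x)=F(0)+F'(0)x,\qquad a_k=F(z_k)-T(z_k),\qquad A_k=F'(z_k)-F'(0).$$
Then $\|a_k\|\le\mu r_k^2/2$ and $\|A_k\|\le\mu r_k$.

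We first construct cutoff functions. Choose $\varphi_k\in X^*$ of norm one with $\varphi_k(z_k)=r_k$, and put $m=(1+q)/2$. There is a piecewise quadratic $C^1$ function $\theta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,q]$ and to $0$ on $[m,\infty)$, with
$$|\theta'|\le\frac4{1-q},\qquad\operatorname{Lip}(\theta')\le\Big(\frac4{1-q}\Big)^2.$$
Define
$$\omega_k(x)=\theta\Big(2m-\frac{\varphi_k(x)}{r_k}\Big)\prod_{j<k}\theta\Big(\frac{\varphi_j(x)}{r_j}\Big).$$
Since $\varphi_j(z_k)\le qr_j$ for $j<k$, we have $\omega_k(z_k)=1$ and $\omega_k(z_j)=0$ for $j\ne k$. Also $\omega_k(0)=0$. The derivative $\omega_k'$ vanishes wherever $\omega_k$ takes one of its extreme values $0$ and $1$.

The open sets $V_k=\{\omega_k>0\}$ are pairwise disjoint. Indeed, $\varphi_k>mr_k$ on $V_k$, while $\varphi_k<mr_k$ on $V_j$ for $j>k$. The product rule and the inequality $\sum_{j\le k}r_j^{-1}\le((1-q)r_k)^{-1}$ give
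$$\|\omega_k'\|\le M/r_k,\qquad\operatorname{Lip}(\omega_k')\le(M/r_k)^2.\tag{7}$$

Next, choose $H_k$ satisfying (5) on a ball of radius greater than $M\operatorname{diam}(\Omega)/r_k$. On $\Omega$ put
$$p_k(x)=a_k+\frac{r_k}M\,A_kH_k\Big(\frac{M(x-z_k)}{r_k}\Big).$$
Then $p_k(z_k)=a_k$ and $p_k'(z_k)=A_k$. Moreover,
$$\|p_k\|\le\mu r_k^2\Big(\frac12+\frac bM\Big),\qquad\|p_k'\|\le\mu br_k,\qquad\operatorname{Lip}(p_k')\le\mu bM.$$
Let $g_k=\omega_kp_k$, and denote the right side of (6) by $C$. By (7), $\operatorname{Lip}(g_k';\Omega)\le C$. Both $g_k$ and $g_k'$ are $O(r_k)$ uniformly on $\Omega$, and both vanish outside $V_k$. Hence $g=\sum g_k$ is $C^1$, and $G=T+g$ has the required values and derivatives.

It remains to show that $\|g'(x)-g'(y)\|\le C\|x-y\|$. This is clear if $x,y$ lie in the same $V_k$, or if both lie in none. Otherwise we may suppose that $x\in V_j$ and $y\notin V_j$. The segment $[x,y]$ then contains a boundary point $w$ of $V_j$, and $w$ lies in no $V_k$. All $g_k'(w)$ vanish, so
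$$\|g'(x)\|+\|g'(y)\|\le C\|x-w\|+C\|y-w\|=C\|x-y\|.\qquad\square$$

The semilocal results use the conditions (A):

- **(a1)** $\Omega$ is bounded, $F'(x_0)=I$ and $\eta>0$.
- **(a2)** The run of (2) or (3) is well defined and converges to a solution $x_*\in\Omega$ of (1).
- **(a3)** $0<\lambda:=\operatorname{Lip}(F';K)<\infty$. We denote by $\lambda_0\in(0,\lambda]$ the least constant with $\|F'(x)-I\|\le\lambda_0\|x-x_0\|$ on $K$.
- **(a4)** $(\lambda_0+\sqrt{\lambda_0\lambda})\,\eta\le1$.

**Remark 2.** Let $D\subseteq\Omega$ be a convex set whose closure contains the run, including $x_0$. An example is $S_0$ in the theorems of [1], when $l_0\le l$. If $F'$ is $l$-Lipschitz on $D$, then continuity gives
$$\Lambda(K)\le\Lambda(D)\le l,\qquad\lambda\le l,\qquad\lambda_0\le l_0.$$
Thus Kantorovich's condition $l\eta\le1/2$ implies (a4). So do the criteria of [1] for (2) and (3), which are, respectively,
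$$\big(l+4l_0+\sqrt{l^2+8l_0l}\,\big)\eta\le4,\tag{8}$$
$$0<\frac{l\eta(2+l\eta/2)}{2(1-l_0\eta(1+l_0\eta/2))}\le\delta\le1-l_0\eta.\tag{9}$$
Here $\delta$ is the root in $(0,1)$ of $l_0t^3+\frac l2(t^2+t)-l$. For (8), use $\lambda+\sqrt{\lambda^2+8\lambda_0\lambda}\ge4\sqrt{\lambda_0\lambda}$. For (9), note that it forces $(l_0+l)\eta\le1$.

The next lemma is a form of the classical majorant argument [9, 13].

**Lemma 3.** *Under* (A), *$\|z_{k+1}-x_*\|\le q\|z_k-x_*\|$ for all $k$, where $q=1/2$ for method* (2) *and $q=3/4$ for method* (3).

*Proof.* Let $x$ be a point of the run at which $F'$ is evaluated. Say that $x$ has *margin* $\sigma>0$ if
$$\|F'(x)^{-1}\|\le\frac1{\lambda\sigma},\qquad\|F(x)\|\le\frac{\lambda\sigma^2}2.$$
The next point $y$ then satisfies $\|y-x\|\le\sigma/2$ and $\|F(y)\|\le\lambda\sigma^2/8$. For (2), the Banach lemma shows that $y$ has margin $\sigma/2$. For (3), the following point $z$ satisfies $\|z-y\|\le\sigma/8$ and
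$$\|F(z)\|\le\lambda\Big(\frac\sigma2+\frac\sigma{16}\Big)\frac\sigma8=\frac\lambda2\Big(\frac{3\sigma}8\Big)^2,$$
so $z$ has margin $3\sigma/8$. In both cases the distance travelled is at most the loss of margin. Hence $\|x-x_*\|\le\sigma$.

For a step $w^+=w-F'(x)^{-1}F(w)$ we have
$$w^+-x_*=F'(x)^{-1}\int_0^1\big[F'(x)-F'(x_*+\tau(w-x_*))\big](w-x_*)\,d\tau.\tag{10}$$
Therefore
$$\|w^+-x_*\|\le\frac{\|x-x_*\|+\|x-w\|}{2\sigma}\,\|w-x_*\|.\tag{11}$$
The factor is at most $1/2$ for $w=x$ and at most $3/4$ for $w=y$.

It remains to treat the start of the run. Put $a=\lambda_0\eta$. By (a4), $a\le1/2$ and $\lambda\lambda_0\eta^2\le(1-a)^2$. Since $\|F(y_0)\|\le\lambda_0\eta^2/2$, the point $y_0$ has margin $(1-a)/\lambda$ for method (2). For method (3) we have $\|x_1-y_0\|\le a\eta/2$ and
$$2\lambda\|F(x_1)\|\le\lambda\lambda_0\eta^2a\Big(1+\frac a4\Big)\le\frac9{16}(1-a)^2\le\Big(1-a-\frac{a^2}2\Big)^2.$$
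Thus $x_1$ has margin $(1-a-a^2/2)/\lambda$.

In either case $\|x_0-x_*\|\le1/\lambda_0$. At $x=x_0$, formula (10) involves only the center constant. So (11) holds there with $\sigma=1/\lambda_0$, and it gives the same factors because $\eta\le1/(2\lambda_0)$. $\square$

**Theorem 4.** *Assume* (A) *and $\beta<\infty$. Then*
$$\Lambda(\Omega)\le\begin{cases}(128+64\beta)\,\Lambda(K)&\text{for method (2)},\\(2048+256\beta)\,\Lambda(K)&\text{for method (3)}.\end{cases}$$

*Proof.* Let $\widetilde F$ be a twin of $F$ with $\mu=\operatorname{Lip}(\widetilde F';K)<\infty$. By Lemma 3, we may apply Lemma 1 to $\widetilde F$, with $M=16$ or $M=64$. The resulting map is again a twin of $F$. Let $b\downarrow\beta$ and take the infimum over $\widetilde F$. $\square$

The lower bounds all come from one family of operators. Fix $e\in X$ and $\varphi\in X^*$ with $\|e\|=\|\varphi\|=\varphi(e)=1$. Put $Px=x-\varphi(x)e$, so that $\|P\|\le2$. For $0<\eta\le1/2$ and $U\in C^1(\mathbb R)$ with $U(0)=0$ and $0\le U'\le1/2$, define
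$$F(x)=x-\eta e-\tfrac12t^2e-U(t)Px,\qquad t=\varphi(x).\tag{12}$$
We take $x_0=0$, and for $\Omega$ a ball about $0$ of radius at least $2$.

**Lemma 5.** *The operator* (12) *satisfies $\|F'(x)-I\|\le\|x\|$ on $X$. For both methods it satisfies* (A) *with $\lambda_0=\lambda=\Lambda(K)=1$. The run does not depend on $U$, and it increases strictly along $\mathbb Re$ to $x_*=t_*e$, where $t_*=1-\sqrt{1-2\eta}$.*

*Proof.* Differentiation gives
$$h-F'(x)h=\big(t-U(t)-tU'(t)\big)\varphi(h)e+U(t)h+U'(t)\varphi(h)x.$$
Write $U(t)=ut$ with $0\le u\le1/2$. Then
$$\|F'(x)-I\|\le|t|(1-u-U'(t))+|t|u+U'(t)\|x\|\le\|x\|.$$
On the axis we have
$$F'(te)h=h-(t-U(t))\varphi(h)e-U(t)h.\tag{13}$$
Both $U$ and $t-U$ are nondecreasing, and their sum is $t$. So $F'$ is $1$-Lipschitz on the axis. Since $F'(te)e=(1-t)e$, the constant $1$ is attained between any two points of the axis.

Finally, $F'(te)$ is invertible for $0\le t<1$, and $F(te)=f(t)e$ with $f(t)=t-\eta-t^2/2$. Thus the run is that of $f$. By strict concavity, each step from $t\in[0,t_*)$ ends in $(t,t_*)$, and it has length at least $|f(t)|$. The assertions follow. $\square$

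Take nodes $t_0<t_1<t_2$. Put $s=t_2-t_0$, write $t_1=\vartheta t_0+(1-\vartheta)t_2$, and set
$$\Delta u=\vartheta u(t_0)+(1-\vartheta)u(t_2)-u(t_1),$$
$$Z(r)=\{te+v:\ t_0\le t\le t_2,\ v\in\ker\varphi,\ \|v\|\le r\}.$$
Suppose that $G'(t_ie)=F'(t_ie)$ for $i=0,1,2$, and that $G'$ is $L$-Lipschitz on $Z(r)\subset\Omega$. For $v\in\ker\varphi$ with $\|v\|\le r$, let $E(v)=\Delta[t\mapsto G(te+v)]$. Expansion about $t_1$, together with (13), gives
$$\|E\|\le\tfrac12L\vartheta(1-\vartheta)s^2,\quad\|E'\|\le\tfrac12Ls,\quad\operatorname{Lip}(E')\le2L,\quad E'(0)v=-(\Delta U)v.\tag{14}$$

**Lemma 6.** *In this situation, let $r=2Rs$ and $\gamma=|\Delta U|/s>0$. Then $L\ge\gamma\beta_R/9$.*

*Proof.* For $\|x\|<R$ put
$$H(x)=\sin(\varphi(x))\,e-\frac{E(sPx)-E(0)}{s\,\Delta U}.$$
Then $H(0)=0$ and $H'(0)h=\varphi(h)e+Ph=h$. By (14),
$$\|H\|\le1+\frac L{4\gamma},\qquad\|H'\|\le1+\frac L\gamma,\qquad\operatorname{Lip}(H')\le1+\frac{8L}\gamma.$$
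We have $\gamma\le1$. Also $L\ge1$, because $G'(t_ie)e=(1-t_i)e$. Hence $\beta_R\le9L/\gamma$. $\square$

**Theorem 7.** *Fix either method, and let $0<b<\beta(X)$.*

(i) *There is a problem satisfying* (A), *with $l_0=1$ on $\Omega$, $l=3/2$ on $S_0$ and $\eta=1/10$, for which* (8) *and* (9) *hold and*
$$\Lambda(\Omega)\ge cb.$$
*Here $c>0$ is an absolute constant.*

(ii) *Suppose that the norm of $X$ is Fréchet differentiable at some point, as it always is in finite dimensions. Then there is a problem satisfying* (A), *with $l_0=1$ on $\Omega=S(0,2)$ and $\eta<1/2$, for which*
$$\Lambda(K)=\lambda=1,\qquad\Lambda(S_0)\ge b/225.$$

*Proof.* Choose $R$ with $\beta_R>b$. Both parts use the operator (12).

(i) Let $U(t)=(t-\sin t)/4$ and $\Omega=S(0,2R+2)$. We have
$$-F''(x)[h,k]=(1-2U')\varphi(h)\varphi(k)e+U'\big(\varphi(h)k+\varphi(k)h\big)+U''\varphi(h)\varphi(k)Px.$$
Thus $\|F''(x)\|\le1+\|x\|/2\le3/2$ on $S_0\subset S(0,1)$. The left side of (8) is less than $1$. In (9) the fraction is less than $0.18$, and $0.7<\delta<0.8$. So both criteria hold.

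Take $t_i=\varphi(x_i)$ for $i=0,1,2$. These nodes depend only on the method, and $U$ is strictly convex on $[0,1]$. Hence $\gamma$ is positive and depends only on the method. Since $Z(2Rs)\subset\Omega$, Lemma 6 gives $\Lambda(\Omega)\ge\gamma b/9$.

(ii) Let $e$ be a unit vector at which the norm is Fréchet differentiable, with derivative $\varphi$. Take $t_i=\varphi(x_{n+i})$, with $n$ to be chosen, and define
$$U'(t)=\frac12\min\Big\{1,\frac{\max\{t-t_1,0\}}{t_2-t_1}\Big\}.$$
This is not circular, since the run does not depend on $U$. We obtain
$$\gamma=\frac{(t_1-t_0)(t_2-t_1)}{4s^2}.$$

First let $\eta=1/2$. Then $t_i=1-\nu^{n+i}$, where $\nu=1/4$ for (2) and $\nu=3/8$ for (3). Consequently
$$\gamma=\frac{\nu}{4(1+\nu)^2}\ge\frac1{25},\qquad1-t_2\ge\nu^2s.$$
As $n\to\infty$ we have $s\to0$. Differentiability of the norm gives, uniformly on $Z(2Rs)$,
$$\|te+v-\tfrac12e\|=t-\tfrac12+o(s)\le\tfrac12-\nu^2s+o(s).$$
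So we can fix $n$ such that $Z(2Rs)$ lies at a positive distance from the complement of $S_0=S(e/2,1/2)$.

With this $n$, the nodes and the ball $S_0=S(\eta e,1-\eta)$ depend continuously on $\eta$. For $\eta<1/2$ close enough to $1/2$, we still have $Z(2Rs)\subset S_0$ and $\gamma\beta_R>b/25$. Lemma 6 completes the proof. $\square$

## 3. LOCAL CONVERGENCE ANALYSIS

In this section $F$ is normalized at the solution instead of at $x_0$. The convergence radii of [1] are
$$\rho=\frac2{2L_0+L}\ \text{ for (2)},\qquad\rho=\frac4{4L_0+(1+\sqrt5)L}\ \text{ for (3)}.$$
Put $r_0=\|x_0-x_*\|$. We use the hypotheses (H):

- **(h1)** $\Omega$ is bounded, $F(x_*)=0$, $F'(x_*)=I$ and $\bar S(x_*,r_0)\subset\Omega$.
- **(h2)** $\|F'(x)-I\|\le L_0\|x-x_*\|$ on $\bar S(x_*,r_0)$.
- **(h3)** Either $L_0r_0\le1/3$, or $F'$ is $L$-Lipschitz on $\bar S(x_*,r_0)$ and $r_0\le\rho/2$.

Here the center constant alone controls the Lipschitz constant of a twin on all of $\Omega$.

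**Theorem 8.** *Assume* (H) *and $\beta<\infty$. Then both methods converge to $x_*$, and*
$$\Lambda(\Omega)\le(2048+256\beta)L_0.$$

*Proof.* Consider a step that uses the derivative at $x$, where $r=\|x-x_*\|\le r_0$. The Banach lemma gives $\|F'(x)^{-1}\|\le1/(1-L_0r)$.

In the first case of (h3), formula (10) shows that a step from a point $w$ with $\|w-x_*\|\le r$ multiplies the error by at most
$$\frac{3L_0r}{2(1-L_0r)}\le\frac34.$$

In the second case put $u=Lr/(2(1-L_0r))$. By (10), a Newton step multiplies the error by at most $u$, and the second substep of (3) multiplies it by at most $u(2+u)$. For (2) we have $u\le1/2$. For (3) we have $u\le1/(1+\sqrt5)$, and so $u(2+u)<3/4$.

By induction, the run is well defined and its errors decrease with ratio at most $3/4$. Apply Lemma 1 with $\mu=L_0$. $\square$

## 4. EXAMPLES

Two lemmas give the estimates of $\beta$ listed in the Introduction.

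**Lemma 9.** *Let $|\cdot|$ be a norm on $X$ with $|x|\le\|x\|\le d|x|$. Suppose that $Q(x)=|x|^2/2$ has a derivative that is $1$-Lipschitz with respect to $\|\cdot\|$. Then $\beta(X)\le3d$.*

*Proof.* Take $H(x)=\exp(-Q(x))\,x$, so that
$$H'(x)h=\exp(-Q(x))\big(h-(Q'(x)h)x\big).$$
Put $\xi=|x|$. Then $\|Q'(x)\|\le\xi$ and $\|x\|\le d\xi$. Hence $\|H(x)\|$, $\|H'(x)\|$ and the local Lipschitz constant of $H'$ at $x$ are bounded by $d\exp(-\xi^2/2)$ times $\xi$, $1+\xi^2$ and $3\xi+\xi^3$, respectively. Each of these bounds is at most $3d$. $\square$

The next lemma is a Cauchy-type estimate for the trace of a derivative. Its proof combines two standard devices: Lindeberg's replacement of coordinates and correlated random signs.

**Lemma 10.** *Let $1\le p\le2$, and let $E$ be a $C^1$ map from a neighborhood of $\bar S(0,r)\subset\ell_p^N$ into $\ell_p^N$. If $\|E\|\le m$ and $\operatorname{Lip}(E')\le L$ on this ball, then*
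$$\frac{|\operatorname{tr}E'(0)|}N\le\frac mr+LrN^{1-2/p}.\tag{15}$$

*Proof.* For $0<a\le rN^{-1/p}$, the ball contains the cube $[-a,a]^N$. Let $\xi$ be a random point of this cube with independent coordinates. Replace the coordinates by their means, one at a time. The linear Taylor term has mean zero at each replacement, so
$$\|\mathbb E\,E(\xi)-E(\mathbb E\xi)\|\le\frac L2\sum_i\operatorname{Var}\xi_i.\tag{16}$$

Fix $0<\tau<1$. Let $(\varepsilon_i,\varepsilon_i')$, $1\le i\le N$, be independent pairs of uniformly distributed signs with $\mathbb E\varepsilon_i\varepsilon_i'=\tau$. Then $\mathbb E[\varepsilon\mid\varepsilon']=\tau\varepsilon'$ and $\mathbb E[\varepsilon'\mid\varepsilon]=\tau\varepsilon$. Put
$$\Phi(a)=a^{-1}\mathbb E\langle\varepsilon,E(a\varepsilon)\rangle.$$
Then $\Phi(a)\to\operatorname{tr}E'(0)$ as $a\to0$, and
$$\mathbb E\langle\varepsilon',E(a\varepsilon)-E(\tau a\varepsilon')\rangle=\tau a\big(\Phi(a)-\Phi(\tau a)\big).$$
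Apply (16) to $\xi=a\varepsilon$, conditionally on $\varepsilon'$. Since $|\langle\varepsilon',y\rangle|\le N^{1-1/p}\|y\|$, we get
$$|\Phi(a)-\Phi(\tau a)|\le LaN^{2-1/p}\,\frac{1-\tau^2}{2\tau}.$$
Sum this inequality over $a,\tau a,\tau^2a,\dots$ and let $\tau\to1$. The result is
$$|\Phi(a)-\operatorname{tr}E'(0)|\le LaN^{2-1/p}.$$
Also $|\Phi(a)|\le N^{1-1/p}m/a$. The choice $a=rN^{-1/p}$ gives (15). $\square$

**Example 11** (bounded gain). For $X=\mathbb R$ there is no gain. Any twin can be continued affinely on both sides of the interval $K$, so $\Lambda(\Omega)=\Lambda(K)$.

In $C[0,1]$ and $\ell_\infty^N$, the pointwise map $H(x)=\sin x$ satisfies (5) with $b=1$, so $\beta=1$. Pointwise maps of this kind are used in [6].

Lemma 9 gives $\beta\le3$ in every Hilbert space. In $L_p$, $2\le p<\infty$, Hölder's inequality shows that the second derivative of $\|x\|^2/2$ has norm at most $p-1$ for $x\ne0$. Lemma 9 with $|x|=\|x\|/\sqrt{p-1}$ then gives $\beta\le3\sqrt{p-1}$.

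The examples of [1] are set in $\mathbb R$, $\mathbb R^3$ and $C[0,1]$. Under (A), no convex restricted region gains more than an absolute factor in these spaces.

**Example 12** (dependence on the dimension). By John's theorem [8], every space of dimension $N$ has a Euclidean norm with $|x|\le\|x\|\le\sqrt N|x|$. Thus $\beta\le3\sqrt N$. In $\ell_p^N$, $1\le p\le2$, the usual Euclidean norm gives $d=N^{1/p-1/2}$.

Conversely, apply (15) to a map satisfying (5), with $R>r=N^{1/p-1/2}$. This gives $1\le2b/r$. Therefore
$$\tfrac12N^{1/p-1/2}\le\beta(\ell_p^N)\le3N^{1/p-1/2}.$$
By Theorems 4 and 7, the largest gain beyond $S_0$ for method (2) in $\ell_p^N$ lies between
$$\frac{N^{1/p-1/2}}{450}\qquad\text{and}\qquad128+192\,N^{1/p-1/2}.$$
The same order holds for method (3).

If $Y$ is the range of a norm-one projection on $X$, then restricting and projecting $H$ shows that $\beta(Y)\le\beta(X)$. Hence $\beta(\ell_p)=\beta(L_p[0,1])=\infty$ for $1\le p<2$. By (15), these spaces admit no bounded self-map that has a Lipschitz derivative and equals the identity near $0$.

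**Example 13** (infinite gain for one operator). Let $X=\ell_p$ with $1\le p<2$. Let $e$ be the first unit vector and $\varphi$ the first coordinate. Fix any $\eta\in(0,1/2)$, however small, and use (12) with
$$U'(t)=\tfrac12\min\{1,|t-t_*|^{1/2}\}.$$
By Lemma 5, $l_0=\lambda=1$. Both methods stay on the segment $[0,e]$, which is known in advance, and converge to a solution $x_*\in S_0$ at which $F'$ is invertible. We claim that *no twin has a Lipschitz derivative on any neighborhood of $x_*$.* In particular, $\Lambda(K)=1$ and $\Lambda(S_0)=\infty$.

Suppose that $G$ is a twin and that $G'$ is $L$-Lipschitz on $S(x_*,3r)\subset\Omega$. By continuity, $G'(x_*)=F'(x_*)$. Take the nodes $\varphi(x_n)$, $\varphi(x_{n+1})$ and $t_*$, with $n$ so large that $s<r$. Since $U(t)=U(t_*)-\frac13(t_*-t)^{3/2}$ on $[0,t_*]$, we have
$$|\Delta U|=\tfrac13\vartheta(1-\sqrt\vartheta)s^{3/2}.$$
Restrict the map $E$ in (14) to the coordinates $2,\dots,N+1$, and project its values onto the same coordinates. Lemma 10 gives
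$$|\Delta U|\le\frac{L\vartheta(1-\vartheta)s^2}{2r}+2LrN^{1-2/p}.$$
Let $N\to\infty$ and divide by $\vartheta(1-\sqrt\vartheta)s^{3/2}$. We obtain $1/3\le L\sqrt s/r$. This is impossible, because $s\to0$ as $n\to\infty$.

Thus neither the semilocal nor the local theorems of [1] apply to any twin of this operator, whereas the segment $[0,e]$ yields the constant $1$. Moreover, $\|F'(x)-F'(x_*)\|\le2\|x-x_*\|$. After normalization at $x_*$, the hypotheses (H) therefore hold for the run started at any sufficiently late $x_n$. So Theorem 8 has no analogue with a finite constant in $\ell_p$, $1\le p<2$.

**Remark 14.** The bounds are sharp in order, but the absolute constants have not been optimized. The twin in Lemma 1 is built from the run, so restricted regions remain a useful way of obtaining constants beforehand. The lower bounds use the requirement that a twin reproduce the derivatives that the method evaluates. We make no claim about operators that reproduce only the iterates.
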